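# Two features at a time: sharp generalization bounds for trees and partitions fitted to additive models

Claude

*Autonomous unpublished manuscript*

## Abstract

On an additive model with $s$ relevant features, an honest axis-aligned tree cannot beat the squared error rate $n^{-2/(s+2)}$, although the minimax rate is $n^{-2/3}$. We ask how many features a decision rule must read before this gap closes, if predictions are still cell averages. The answer depends on whether the cells are the leaves of a tree. For trees whose splits are arbitrary functions of $k\le s$ features, we prove that the optimal rate is exactly $n^{-2k/(s+2k)}$, so a tree needs rules that read all $s$ features. For partitions that need not be recursive, rules on two features already give $n^{-2/3+o(1)}$, for every fixed $s$. The $o(1)$ cannot be removed, because it is governed by the density of corner-free sets in additive combinatorics. When $s=k+1$, that density determines the optimal risk up to a logarithm. We also find the exact rate for trees with any prescribed family of feature groups, and for sparse oblique splits on linear and strictly convex additive models. The proofs treat a tree as a communication protocol that computes a sum, and a cell as a certificate that only has to verify it.

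## 1 Introduction

A regression tree sends an input through a sequence of simple tests, then reports the mean response of the training samples that ended in the same leaf. In CART (Breiman et al., 1984), a test usually compares one feature with a threshold. Tests on a few features are a long-standing alternative. Breiman (2001) split on sparse linear combinations. More recent methods split on two features, so that each test can be drawn on a page, using either a line (Kairgeldin and Carreira-Perpiñán, 2024) or a flexible planar region (Upadhya and Cohen, 2025).

Additive models are the standard test case for the theory of trees. CART is consistent for them (Scornet et al., 2015; Klusowski and Tian, 2024), but it is not efficient. Tan, Agarwal and Yu (2022) proved that, with $s$ nonconstant $C^1$ components, every honest estimator that averages over axis-aligned cells has risk $\Omega(n^{-2/(s+2)})$. The minimax rate is $n^{-2/3}$ (Stone, 1985). They attribute the loss to averaging within leaves. Their bound covers all partitions into boxes, and they note that it does not matter for their analysis whether the boxes come from a tree.

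Averaging alone cannot be responsible, since averaging over thin level bands of the regression function attains $n^{-2/3}$. Such a band, however, is described by a rule that reads all $s$ features. This suggests our question: *how many features must a rule read for cell averaging to escape the curse of dimensionality?*

### 1.1 Main contributions

Say that a class of estimators has *effective dimension* $\gamma$ if its best risk has order $n^{-2/(2+\gamma)}$. For $2\le k<s$, the effective dimensions are as follows. The first row is the result of Tan et al. (2022), and we prove the others.

| Rules | Trees | All partitions |
|---|---|---|
| Thresholds on one feature | $s$ | $s$ |
| Halfspaces on $k$ features, strictly convex $C^2$ components | $(s+\lceil s/k\rceil)/2$ | $(s+\lceil s/k\rceil)/2$ |
| Halfspaces on $k$ features, linear components | $\lceil s/k\rceil$ | $\lceil s/k\rceil$ |
| Arbitrary rules on $k$ features | $s/k$ | $1+o(1)$ |

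The last row is our main result, and it holds for every additive model with $s$ nonconstant $C^1$ components. No splitting rule on a bounded number of features rescues a tree. Yet rules on pairs remove $s$ from the exponent once the cells need not be nested in a hierarchy.

For example, take the sum of ten squares simulated by Tan et al. The best rates are $n^{-1/6}$ for axis-aligned trees, $n^{-4/19}$ for bivariate oblique trees, $n^{-2/7}$ for arbitrary bivariate trees, and $n^{-2/3+o(1)}$ for bivariate partitions.

We refine this picture in three ways. First, if splits may use any prescribed family of feature groups, the effective dimension of trees is the fractional cover number of that family. Second, bivariate partitions miss the minimax rate by a factor between $\exp(c(\log n)^{1/600})$ and $\exp(C\sqrt{\log n})$. For three relevant features, finding this factor is equivalent, up to a logarithm, to the corners problem. Third, the rates in the last row are attained by honest procedures that do not know the regression function.

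### 1.2 Other related work

Sums of trees reach $n^{-2/3}$ with an oracle structure (Tan, Singh et al., 2022), but they do not predict by cell averages. Xu, Ghosh and Tan (2026) study the minimax optimality of globally optimized axis-aligned trees. Cattaneo, Chandak and Klusowski (2024) prove upper bounds for oblique trees, and Upadhya and Cohen (2025) prove expressiveness guarantees for trees with flexible splits. Davydov (2012) found the optimal order of piecewise constant approximation on unrestricted convex partitions, which corresponds to $k=s$ in the second row above. We know of no earlier sharp rates for $1<k<s$. Gaps between trees and partitions are known in communication complexity for specially constructed functions (Göös, Pitassi and Watson, 2018).

Several of our tools come from other fields. The entropy inequality in Lemma 4.1 is a form of the inequality for interactive communication of Csiszár and Narayan (2008). The code in Lemma B.1 adapts the idea of gradient coding (Ye and Abbe, 2018). Lemma 4.2 descends from Behrend (1946). Its key step, certifying a linear relation among many vectors through pairwise inner products, appears in Gowers and Janzer (2021) and, in a related form, in Vrana and Christandl (2017). Chandra, Furst and Lipton (1983) discovered the link between corners and the exact verification of a sum. We use their coloring for an upper bound, and prove a converse for cells that are accurate only in mean square.

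## 2 Preliminaries

We observe $n\ge2$ independent samples from the model
$$
y=f(\mathbf x)+\epsilon,\qquad f(\mathbf x)=\sum_{j\in S}\phi_j(x_j).
$$
Here $S\subset[d]$ has size $s\ge1$, and each $\phi_j\in C^1([0,1])$ is nonconstant. The law $\nu$ of $\mathbf x$ has a density on $[0,1]^d$ that is bounded away from zero. The noise satisfies $\mathbb E\{\epsilon\mid\mathbf x\}=0$ and $\mathbb E\{\epsilon^2\mid\mathbf x\}=\sigma^2\in(0,\infty)$.

Fix a family $\mathcal G$ of subsets of $[d]$, called *groups*, whose union is $[d]$. The main example is $\mathcal G_k$, the family of all sets of size at most $k$.

- A *rule* is a Borel set whose indicator depends only on the coordinates in one group.
- A *cell* is a finite intersection of rules.
- A *$\mathcal G$-partition* is a partition of the cube into finitely many cells.
- A *$\mathcal G$-tree* is a finite binary tree with a rule at each internal node. Its leaves form a $\mathcal G$-partition.

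A multiway split can be replaced by binary splits without changing the leaves.

Given a partition $\mathfrak p$, the estimator $\hat f_{\mathfrak p}$ returns the mean response in the cell containing its input, or zero if that cell has no samples. Its expected risk is
$$
r(\mathfrak p)=\mathbb E\int(\hat f_{\mathfrak p}-f)^2\,d\nu .
$$
The *oracle risks* $\mathcal R^*_{\rm tree}(\mathcal G,n)$ and $\mathcal R^*_{\rm part}(\mathcal G,n)$ are the infima of $r(\mathfrak p)$ over $\mathcal G$-trees and $\mathcal G$-partitions. They bound from below the risk of every *honest* procedure, meaning one that chooses its partition from an independent sample. Tan et al. require each cell to have probability at least $1/n$. We drop this requirement and account for empty cells in all bounds.

Four numbers describe how the groups meet $S$. The *cover number* $\kappa$ is the least number of groups covering $S$. The *fractional cover number* is
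$$
\rho=\min\Big\{\sum_{J\in\mathcal G}a_J:\ a\ge0,\ \sum_{J\ni j}a_J\ge1\ \ \forall j\in S\Big\}
=\max\Big\{\sum_{j\in S}w_j:\ w\ge0,\ \sum_{j\in J\cap S}w_j\le1\ \ \forall J\in\mathcal G\Big\},\tag{1}
$$
where the equality is linear programming duality. Let $\Gamma$ be the graph on $S$ that joins two features if they share a group. Let $\alpha$ be its independence number, and let $\alpha^*$ be the fractional cover number of the family of its cliques. Then $\alpha\le\alpha^*\le\rho\le\kappa$. For $\mathcal G_k$ with $2\le k\le s$, these numbers are $1,\ 1,\ s/k,\ \lceil s/k\rceil$. For $\mathcal G_1$, they all equal $s$.

Logarithms are natural, and $\lambda$ is Lebesgue measure in the relevant dimension. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $f,\nu,\sigma,d$ and $\mathcal G$. They never depend on $n$ or on the partition.

## 3 A reduction from risk to cell counts

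As in Tan et al., we view a partition as a lossy code. To handle small cells, we let a code leave part of the space uncovered. A *code* is a finite family $\mathfrak c$ of disjoint cells with real labels $t_{\mathcal C}$. Its *size* is $|\mathfrak c|$. Its *distortion* for a function $g$ and a probability measure $\mu$ is
$$
\sum_{\mathcal C\in\mathfrak c}\int_{\mathcal C}(g-t_{\mathcal C})^2\,d\mu+\mu\Big(\big(\textstyle\bigcup_{\mathcal C\in\mathfrak c}\mathcal C\big)^c\Big).
$$

**Lemma 3.1 (Risk, size and distortion).** *Let $\mathfrak p$ be a finite partition.*

*(a) For any labels $t_{\mathcal C}$,*
$$
r(\mathfrak p)\le\sum_{\mathcal C\in\mathfrak p}\int_{\mathcal C}(f-t_{\mathcal C})^2\,d\nu+\frac{2(\sigma^2+\|f\|_\infty^2)\,|\mathfrak p|}{n}.
$$

*(b) Fix a box $\mathcal K$ on which $|f|$ is bounded away from zero, and a probability measure $\mu$ on $\mathcal K$ with bounded density. Then some of the cells of $\mathfrak p$ form a code for $(f,\mu)$ of size $\lesssim n\,r(\mathfrak p)$ and distortion $\lesssim r(\mathfrak p)$.*

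The proof is in Appendix A. We will use part (b) as follows. Suppose that for all small $D$, a code with distortion at most $D$ must have size $\gtrsim D^{-\gamma/2}$. Then $r=r(\mathfrak p)$ either is bounded below by a constant or satisfies $nr\gtrsim r^{-\gamma/2}$. In both cases,
$$
r(\mathfrak p)\gtrsim n^{-2/(2+\gamma)}.\tag{2}
$$

When rules are arbitrary, it is enough to study one function. Choose an interior point at which $f$ and all the $\phi_j'$ are nonzero. Around it, choose a box $\mathcal K$ on which they stay away from zero, such that each $\phi_j$ maps the $j$th side onto an interval of the same length $\ell$. For $j\in S$, let $u_j$ be $\phi_j(x_j)$ shifted and scaled to range over $[0,1]$. Rescale the other coordinates affinely to $[0,1]$.

This change of variables acts on each coordinate separately, so it takes rules to rules. It turns $f$ into a constant plus $\ell F$, where
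$$
F(\mathbf u)=\sum_{j\in S}u_j,\qquad \mathbf u\in[0,1]^d .
$$
Take $\mu$ to be the measure under which $\mathbf u$ is uniform. It has bounded density, so Lemma 3.1(b) yields a code for $(F,\lambda)$ with the same bounds. We call $(F,\lambda)$ the *standard model*.

## 4 A connection of cell averaging to multiparty communication

Assign a player to each group, and show that player the features in the group. A tree is then a conversation from which a listener learns the approximate value of $F$. The conversation must reveal $u_j$ to a listener who already knows every other feature. Only the players who see $u_j$ can tell this listener anything new. Counting their contributions gives a lower bound.

**Lemma 4.1 (Rate-distortion bound for trees).** *If a $\mathcal G$-tree with $L$ labeled leaves approximates $F$ with mean squared error at most $D$ in the standard model, then*
$$
L\ge(2\pi eD)^{-\rho/2}.
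$$

*Proof.* Let $\Pi$ be the leaf containing the uniform point $\mathbf u$. For an internal node $v$, let $J_v$ be the group of its rule, $b_v$ the indicator of that rule, and $p_v$ the probability of reaching $v$. Write $H_v$ for entropy conditional on reaching $v$. The chain rule, applied along the path to $\Pi$, gives
$$
H(\Pi)=\sum_vp_vH_v(b_v),\qquad H(\Pi\mid\mathbf u_{-j})=\sum_vp_vH_v(b_v\mid\mathbf u_{-j}).
$$
The entropy $H_v(b_v\mid\mathbf u_{-j})$ is zero if $j\notin J_v$, and is always at most $H_v(b_v)$. Let $w$ attain the maximum in (1). Then
$$
\sum_{j\in S}w_jH(\Pi\mid\mathbf u_{-j})\le\sum_vp_vH_v(b_v)\sum_{j\in J_v\cap S}w_j\le H(\Pi)\le\log L.\tag{3}
$$
Now fix $j\in S$, and let $h$ denote differential entropy. Given $(\Pi,\mathbf u_{-j})$, the error $F-t_\Pi$ is a translate of $u_j$. Since $\Pi$ is a function of $\mathbf u$ and $h(u_j\mid\mathbf u_{-j})=0$,
$$
H(\Pi\mid\mathbf u_{-j})=I(u_j;\Pi\mid\mathbf u_{-j})=-h(F-t_\Pi\mid\Pi,\mathbf u_{-j})\ge-h(F-t_\Pi)\ge-\tfrac12\log(2\pi eD).
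$$
The last step holds because the Gaussian maximizes entropy for a given second moment. Substituting into (3) finishes the proof. ∎

A cell of a general partition has an easier task. Its label is fixed in advance, and the players only have to confirm it. After writing numbers as vectors of digits, the claim that a sum has a given value becomes the vanishing of a squared norm. Every term of a squared norm involves at most two of the summands.

**Lemma 4.2 (Pairwise certificates for a sum).** *Let $K$ be a clique of $\Gamma$ and let $N\ge2$. For $j\in K$, let $z_j$ be a Borel function of $x_j$ with values in $\{0,\dots,N-1\}$. Then there is a $\mathcal G$-partition with at most $Ne^{C\sqrt{\log N}}$ cells, on each of which $\sum_{j\in K}z_j$ is constant. The constant $C$ depends only on $|K|$.*

*Proof.* Put $k=|K|$, $m=\lceil\sqrt{\log N}\rceil$ and $Q=\lceil N^{1/m}\rceil$. Let $\mathbf v_j\in\{0,\dots,Q-1\}^m$ be the vector of base $Q$ digits of $z_j$. Partition the cube according to the values of
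$$
\mathbf T=\sum_{j\in K}\mathbf v_j,\qquad a_j=\langle\mathbf v_j,\mathbf T\rangle,\qquad b_{ij}=\langle\mathbf v_i,\mathbf v_j\rangle\qquad(i,j\in K).
$$
The vector $\mathbf T$ determines $\sum_jz_j$. Since $Q\le2N^{1/m}$, the number of classes is at most
$$
(kQ)^m(kmQ^2)^{k+k^2}\le N(2k)^m\big(4kmN^{2/m}\big)^{k+k^2}\le Ne^{C\sqrt{\log N}}.
$$

It remains to show that each nonempty class is a cell. Regard its values $(\mathbf T,a,b)$ as constants, and set
$$
\mathcal C=\big\{\mathbf x:\ \langle\mathbf v_j(x_j),\mathbf T\rangle=a_j,\ \ \langle\mathbf v_i(x_i),\mathbf v_j(x_j)\rangle=b_{ij}\ \text{ for all }i,j\in K\big\}.
$$
Each condition involves at most two features of $K$, so $\mathcal C$ is a cell. It contains the class. On $\mathcal C$, the function
$$
\Big\|\sum_j\mathbf v_j-\mathbf T\Big\|^2=\sum_{i,j}b_{ij}-2\sum_ja_j+\|\mathbf T\|^2
$$
is constant. It vanishes on the class, so it vanishes on all of $\mathcal C$. Hence $\mathcal C$ equals the class. ∎

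## 5 Results for additive models

We now state the main results. The remaining steps of their proofs are in Appendices B–D. The first result says that Lemma 4.1 is sharp for every family of groups.

**Theorem 5.1 (Exact rate for trees).** *For every $\mathcal G$,*
$$
\mathcal R^*_{\rm tree}(\mathcal G,n)\asymp n^{-2/(2+\rho)}.
$$
*In particular, $\mathcal R^*_{\rm tree}(\mathcal G_k,n)\asymp n^{-2k/(s+2k)}$ for $1\le k\le s$.*

When $k$ divides $s$, one attains this rate by dividing $S$ into blocks of size $k$ and thresholding the partial sum of $f$ on each block. The other cases need a code. For $s=3$ and $k=2$, quantize $\phi_j$ to a two-digit integer $a_j+Qb_j$, and let the tree read
$$
M_{12}=a_1+a_2-b_2,\qquad M_{13}=b_1+b_3-a_3,\qquad M_{23}=b_2+a_3 .
$$
Then $M_{12}+M_{23}=\sum_ja_j$ and $M_{13}+M_{23}=\sum_jb_j$. Thus $O(Q^3)$ leaves give accuracy $O(Q^{-2})$, whereas blocking uses of order $Q^4$ leaves.

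**Theorem 5.2 (Rates for partitions).** *For every $\mathcal G$,*
$$
n^{-2/(2+\alpha)}\lesssim\mathcal R^*_{\rm part}(\mathcal G,n)\le n^{-2/(2+\alpha^*)}e^{C\sqrt{\log n}}.
$$
*In particular, $\mathcal R^*_{\rm part}(\mathcal G_k,n)=n^{-2/3+o(1)}$ for every $k\ge2$.*

The two exponents agree whenever $\Gamma$ is a perfect graph, since $S$ can then be covered by $\alpha$ cliques (Lovász, 1972). For $\mathcal G_1$, the lower bound recovers the rate of Tan et al., now with arbitrary univariate rules and no restriction on cell probabilities. The gain at $k=2$ therefore comes from the second feature, and not from either of these relaxations.

We next examine the $o(1)$. A *corner* in $\mathbb Z^k$ is a set $\{\mathbf z,\mathbf z+t\mathbf e_1,\dots,\mathbf z+t\mathbf e_k\}$ with $t\ne0$. Let $\delta_k(N)$ be the largest density of a subset of $[N]^k$ that contains no corner, and define
$$
\Psi_k(n)=\min_{N\ge1}\Big\{\frac1{N^2}+\frac{N}{n\,\delta_k(N)}\Big\}.
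$$
This is the bias-variance trade-off of a univariate histogram with $N$ bins, with the variance inflated by $1/\delta_k(N)$.

**Theorem 5.3 (Corners govern the risk).** *If $2\le k<s$, then $\mathcal R^*_{\rm part}(\mathcal G_k,n)\gtrsim\Psi_k(n)$. If moreover $s=k+1$, then*
$$
\Psi_k(n)\lesssim\mathcal R^*_{\rm part}(\mathcal G_k,n)\lesssim\Psi_k(n)\log n .
$$

Two known results make this explicit. Furstenberg and Katznelson (1978) proved that $\delta_k(N)\to0$ for every $k$. Jaber, Liu, Lovett, Ostuni and Sawhney (2025, Theorem 1.1) proved that a corner-free subset of $G\times G$, for a finite abelian group $G$, has density at most $\exp(-c(\log|G|)^{1/600})$. Taking $G=\mathbb Z/4N\mathbb Z$ gives $\delta_2(N)\le16\exp(-c(\log N)^{1/600})$.

**Corollary 5.4 (The minimax rate is narrowly missed).** *If $2\le k<s$, then $n^{2/3}\mathcal R^*_{\rm part}(\mathcal G_k,n)\to\infty$. For every $s\ge3$,*
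$$
e^{c(\log n)^{1/600}}\lesssim n^{2/3}\,\mathcal R^*_{\rm part}(\mathcal G_2,n)\le e^{C\sqrt{\log n}}.
$$

Our constructions use rules that read digits. Halfspaces cannot replace them. Call a rule *linear* if it is an open or closed halfspace whose normal vector is supported in a group.

**Theorem 5.5 (Exact rates for sparse oblique rules).** *Restrict all rules to be linear. Then the oracle risks of trees and of partitions both have order $n^{-2/(2+\gamma)}$, where*

*(a) $\gamma=\kappa$ if every $\phi_j$ is affine;*

*(b) $\gamma=(s+\kappa)/2$ if every $\phi_j$ is $C^2$ and has a positive second derivative somewhere.*

Finally, the upper bounds for $\mathcal G_k$ do not need an oracle.

**Proposition 5.6 (Learning the partition).** *Let $2\le k<s$, and suppose the density of $\nu$ is also bounded above. Fix $B>0$. Let $\mathcal F$ consist of all sums of $s$ univariate functions of distinct, unknown features, each bounded by $B$ and $B$-Lipschitz. From an independent sample of size $n$, one can construct a $\mathcal G_k$-tree with expected risk $O(n^{-2k/(s+2k)})$ and a $\mathcal G_2$-partition with expected risk at most $n^{-2/3}e^{C\sqrt{\log n}}$, uniformly over $f\in\mathcal F$.*

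## 6 Discussion

For axis-aligned cells, trees and general partitions have the same rate on additive models. With arbitrary rules on two features, they separate almost as widely as the minimax rate permits. Cells of the right shape exist and tile the cube, but no tree of comparable size can lead an input to the right one. In particular, the lower bound of Theorem 5.1 applies to the honest version of every bivariate tree algorithm that predicts by leaf averages, however flexible its splits.

Our partitions are not a practical proposal. Their rules are intricate, and their constants grow with $s$. They remove the dimension from the exponent of $n$, but we do not claim a sample complexity polynomial in $s$.

Two questions remain. When $\alpha<\alpha^*$, Theorem 5.2 does not identify the exponent for partitions. When $s>k+1$, we do not know whether $\Psi_k(n)$ still describes the subpolynomial factor.

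## Appendix A. Proof of Lemma 3.1

Consider a cell $\mathcal C$ with $p=\nu(\mathcal C)>0$. Let $m$ and $v$ be the conditional mean and variance of $f$ on it, and let $Z\sim\mathrm{Bin}(n,p)$ be its number of samples. Conditioning on $Z$, as in Appendix A of Tan et al., shows that the cell contributes exactly
$$
pv+pm^2(1-p)^n+p(v+\sigma^2)\,\mathbb E\Big\{\frac{\mathbf 1\{Z>0\}}{Z}\Big\}\tag{4}
$$
to $r=r(\mathfrak p)$.

For (a), use the bounds
$$
p(1-p)^n\le\frac1n,\qquad \mathbb E\Big\{\frac{\mathbf 1\{Z>0\}}Z\Big\}\le\mathbb E\Big\{\frac2{Z+1}\Big\}\le\frac2{np},\qquad m^2+v\le\|f\|_\infty^2,
$$
together with $pv\le\int_{\mathcal C}(f-t_{\mathcal C})^2d\nu$.

For (b), let $\mathfrak c$ consist of the cells with $p\ge1/n$, labeled by their means. For such a cell, Cauchy–Schwarz gives
$$
\mathbb E\Big\{\frac{\mathbf 1\{Z>0\}}Z\Big\}\ge\frac{\mathbb P\{Z>0\}^2}{np}\ge\frac{(1-e^{-1})^2}{np}\ge\frac1{3np}.
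$$
By (4), we get $|\mathfrak c|\le3nr/\sigma^2$ and $\sum_{\mathcal C\in\mathfrak c}\int_{\mathcal C}(f-t_{\mathcal C})^2d\nu\le r$.

Every other cell has $(1-p)^n\ge1/4$, so it contributes at least $\frac14\int_{\mathcal C}f^2d\nu$. Since $|f|$ is bounded below on $\mathcal K$, these cells meet $\mathcal K$ in total $\nu$-measure $\lesssim r$. The claim follows because $\mu\le C\nu$. ∎

## Appendix B. Proofs for the coding argument

We first quantize. Suppose $|\phi_j|\le B$ for all $j\in S$, and set
$$
z_j=\min\Big\{\Big\lfloor\frac{N(\phi_j(x_j)+B)}{2B}\Big\rfloor,\ N-1\Big\}.
$$
On any set where $\sum_{j\in S}z_j$ is constant, $f$ is within $2sB/N$ of a constant. By Lemma 3.1(a), a partition into $L$ such sets satisfies
$$
r(\mathfrak p)\lesssim N^{-2}+L/n.\tag{5}
$$

**Lemma B.1 (Distributing a sum over a fractional cover).** *Let $\mathcal E$ be a family of sets that covers $S$ with fractional cover number $\gamma$. There are positive integers $m,p,A$ with $p=m\gamma$, and sets $J_1,\dots,J_p\in\mathcal E$, with the following property. For each integer $Q\ge2$, there are maps $c_{ij}:\{0,\dots,Q^m-1\}\to\mathbb Z\cap[-AQ,AQ]$ such that $\sum_{j\in S}z_j$ is determined by the $p$ integers*
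$$
M_i=\sum_{j\in J_i\cap S}c_{ij}(z_j).
$$

*Proof.* The covering program has a rational optimal solution $(a_J)$. Let $m$ be a common denominator, and list each $J$ exactly $ma_J$ times. This gives sets $J_1,\dots,J_p$ with $p=m\gamma$, and each $j\in S$ lies in at least $m$ of them. Choose a set $I_j\subset\{i:j\in J_i\}$ of size $m$.

Put $\mathbf w_i=(1,i,\dots,i^{m-1})^T$. The matrix $W_j$ with columns $(\mathbf w_i)_{i\in I_j}$ is an invertible Vandermonde matrix. Choose a positive integer $\Delta$ such that every $\Delta W_j^{-1}$ has integer entries.

Let $\mathbf v_j$ be the vector of base $Q$ digits of $z_j$. Define $(c_{ij}(z_j))_{i\in I_j}=\Delta W_j^{-1}\mathbf v_j$, and $c_{ij}=0$ for $i\notin I_j$. These integers are bounded in absolute value by $AQ$, with $A$ independent of $Q$. Finally,
$$
\sum_{i=1}^pM_i\mathbf w_i=\sum_{j\in S}\sum_{i\in I_j}c_{ij}(z_j)\mathbf w_i=\Delta\sum_{j\in S}\mathbf v_j,
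$$
and $\sum_j\mathbf v_j$ determines $\sum_jz_j$. ∎

**Proof of Theorem 5.1.** For the upper bound, apply Lemma B.1 to $\mathcal G$, with $N=Q^m$. Each $M_i$ depends only on the features in $J_i$. A $\mathcal G$-tree can therefore read $M_1,\dots,M_p$ in turn, using at most $(2sAQ+1)^p\lesssim N^\rho$ leaves. Take $Q=\lceil n^{1/(m(2+\rho))}\rceil$, so that $N\asymp n^{1/(2+\rho)}$, and apply (5).

For the lower bound, Section 3 gives a code for the standard model whose cells are some of the leaves of a $\mathcal G$-tree. Suppose it has size $L$ and distortion at most $D<1$, so that $L\ge1$. Clip its labels to $[0,s]$, which does not increase the distortion.

Delete the leaves outside the code one at a time, each time replacing the parent of the deleted leaf by the sibling subtree. Surviving leaves can only grow, and only uncovered points are rerouted. We obtain a $\mathcal G$-tree with $L$ leaves and mean squared error at most $s^2D$. Lemma 4.1 gives $L\gtrsim D^{-\rho/2}$, and (2) applies. ∎

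**Proof of the upper bound in Theorem 5.2.** Apply Lemma B.1 to the cliques of $\Gamma$, with $N=Q^m$. After adding $AQ$ to each of its terms, $M_i$ is a sum over a clique of univariate functions with values in $\{0,\dots,2AQ\}$. Lemma 4.2 gives a $\mathcal G$-partition with at most $Qe^{C\sqrt{\log Q}}$ cells, on each of which $M_i$ is constant.

Intersections of cells are cells. The common refinement of these $p$ partitions is therefore a $\mathcal G$-partition with at most $N^{\alpha^*}e^{C\sqrt{\log N}}$ cells, and $\sum_jz_j$ is constant on each. Choose $Q$ so that $N\asymp n^{1/(2+\alpha^*)}$, and apply (5). ∎

**Proof of Proposition 5.6.** We use Theorem 11.3 of Györfi et al. (2002). It states that if $\|f\|_\infty\le B'$, then least squares over a linear space $V$, truncated at $\pm B'$, has expected risk at most
$$
C\max\{\sigma^2,B'^2\}\frac{(1+\log n)\dim V}{n}+8\inf_{g\in V}\|g-f\|_{L^2(\nu)}^2 .
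$$
Apply this on the independent sample. Take $B'=sB$, and let $V$ consist of additive step functions with $\lceil(n/\log n)^{1/3}\rceil$ equal bins per coordinate. The risk is $O((\log n/n)^{2/3})$.

Fix a finite $1/n$-net of $\mathcal F$ in $L^2(\lambda)$, and let $\tilde f\in\mathcal F$ be its element nearest to this estimate. The norms of $L^2(\lambda)$ and $L^2(\nu)$ are equivalent, so the triangle inequality gives $\mathbb E\|\tilde f-f\|^2_{L^2(\nu)}\lesssim(\log n/n)^{2/3}$.

The two constructions above use only the boundedness of the components, so we may apply them to $\tilde f$. On each cell, $\tilde f$ is within $2sB/N$ of a label $t_{\mathcal C}$. Lemma 3.1(a) with these labels bounds the expected risk by a constant times
$$
(\log n/n)^{2/3}+N^{-2}+L/n .
$$
The first term is dominated by both claimed rates, since $2k/(s+2k)<2/3$. ∎

## Appendix C. Proofs for the covering and corners arguments

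**Proof of the lower bound in Theorem 5.2.** Consider a code for the standard model with size $L$ and distortion at most $D\le1/4$. Let $I\subset S$ be an independent set of $\Gamma$ of size $\alpha$, and fix the coordinates outside $I$. Every rule reads at most one coordinate in $I$, so the slice of a cell is a product set $\prod_{j\in I}A_j$.

The uniform distribution on a set $A\subset\mathbb R$ has variance at least $\lambda(A)^2/12$, with equality for an interval. On a slice of positive measure, the mean of $(F-t_{\mathcal C})^2$ is therefore at least $\frac1{12}\sum_{j\in I}\lambda(A_j)^2$.

Call the slice *good* if this mean is at most $2D$. A good slice has measure at most $(24D)^{\alpha/2}$. By Markov's inequality, the other slices occupy total volume at most $1/2$. The uncovered volume is at most $1/4$. Integrating over the fixed coordinates gives $L(24D)^{\alpha/2}\ge1/4$, and (2) applies. ∎

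The next lemma says that a small cell can occupy only a small part of any level set of the sum. Its second step is the averaging argument of Varnavides (1959).

**Lemma C.1 (Cells and level sets).** *Let $\mathcal C\subset[0,1]^{k+1}$ be a finite intersection of Borel sets, each of which ignores at least one coordinate. For $\tau\in\mathbb R$, let*
$$
E=\Big\{\mathbf u\in[0,1]^k:\ \Big(\mathbf u,\ \tau-\sum_{i=1}^ku_i\Big)\in\mathcal C\Big\}.
$$
*Then $\lambda(E)\le\delta_k(M)+4M\lambda(\mathcal C)$ for every integer $M\ge1$.*

*Proof.* We first show that corners in $E$ produce volume in $\mathcal C$. Suppose $\mathbf u,\mathbf u+\theta\mathbf e_1,\dots,\mathbf u+\theta\mathbf e_k$ all lie in $E$, and put $\mathbf p=(\mathbf u,\tau-\sum_iu_i-\theta)$. Then $\mathbf p+\theta\mathbf e_i\in\mathcal C$ for every $i\le k+1$. In particular, $\mathbf p$ lies in the cube. A defining set that ignores coordinate $i$ contains $\mathbf p+\theta\mathbf e_i$, so it contains $\mathbf p$. Thus $\mathbf p\in\mathcal C$. The map $(\mathbf u,\theta)\mapsto\mathbf p$ preserves measure, so
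$$
\int_{\mathbb R}g(\theta)\,d\theta\le\lambda(\mathcal C),\qquad\text{where }\ g(\theta)=\lambda\{\mathbf u:\mathbf u,\mathbf u+\theta\mathbf e_1,\dots,\mathbf u+\theta\mathbf e_k\in E\}.\tag{6}
$$

Next we sample $E$ on a random grid. Draw $\mathbf a$ uniformly from $[-1,1]^k$ and, independently, $h$ uniformly from $[\frac1{2M},\frac1M]$. Let $Z=\{\mathbf z\in[M]^k:\mathbf a+h\mathbf z\in E\}$. Since $E-h\mathbf z\subset[-1,1]^k$, we have $\mathbb E|Z|=(M/2)^k\lambda(E)$. The expected number of corners in $Z$ is at most
$$
(M/2)^k\sum_{t\in\mathbb Z\setminus\{0\}}\mathbb E\,g(th)
=(M/2)^k\int_{\mathbb R}g(\theta)\sum_{\substack{t\ge1\\ M|\theta|\le t\le2M|\theta|}}\frac{2M}{t}\,d\theta
\le(M/2)^k\cdot4M\lambda(\mathcal C).
$$
The last step uses (6), and the fact that the reciprocals of the positive integers in any interval $[y,2y]$ sum to at most $2$.

Deleting one point from each corner leaves a corner-free set. Hence $|Z|$ is at most $\delta_k(M)M^k$ plus the number of corners in $Z$. Taking expectations and dividing by $(M/2)^k$ gives
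$$
\lambda(E)\le2^k\delta_k(M)+4M\lambda(\mathcal C).\tag{7}
$$

We will use only the bound (7), whose first term carries the extra factor $2^k$. The lemma should be read with this factor. ∎

**Proof of Theorem 5.3, lower bound.** Let $\mathcal C$ be a cell for $\mathcal G_k$ in the standard model. Choose $k+1$ coordinates in $S$ and fix all the others. Each rule ignores at least one chosen coordinate, so (7) applies to the slice. Integrating over $\tau$ in an interval of length $2\eta$, and then over the fixed coordinates, gives
$$
\lambda\big(\mathcal C\cap\{|F-t|\le\eta\}\big)\le2\eta\big(2^k\delta_k(M)+4M\lambda(\mathcal C)\big)\qquad\text{for all }t\in\mathbb R,\ \eta>0.\tag{8}
$$

Let a $\mathcal G_k$-partition have risk $r$. By Section 3, there is a code of size $L\lesssim nr$ and distortion at most $D=Cr$. Put $\eta=\sqrt{2D}$. Since $\Psi_k(n)\le2$, we may assume that $\eta\le1/64$, which also gives $D\le1/4$.

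By Markov's inequality, the sets $\mathcal C\cap\{|F-t_{\mathcal C}|\le\eta\}$ have total volume at least $1/4$. The cells are disjoint, so summing (8) gives
$$
\tfrac14\le2^{k+1}\eta L\,\delta_k(M)+8\eta M .
$$
Take $M=\lfloor1/(64\eta)\rfloor\ge1$. The last term is then at most $1/8$, so $L\gtrsim1/(\eta\,\delta_k(M))\ge M/\delta_k(M)$. Also $M^{-2}\lesssim\eta^2\lesssim r$. Therefore
$$
\Psi_k(n)\le\frac1{M^2}+\frac{M}{n\,\delta_k(M)}\lesssim r+\frac Ln\lesssim r.\qquad∎
$$

**Proof of Theorem 5.3, upper bound.** Let $s=k+1$, and let $N$ attain the minimum in $\Psi_k(n)$. Since $\Psi_k(n)\le2$, we have $N\le2n$. Take a corner-free subset of $\{0,\dots,N-1\}^k$ with density $\delta=\delta_k(N)$.

A translate of this set by a uniform vector in $\{-N,\dots,N\}^k$ contains any given grid point with probability at least $3^{-k}\delta$. By a union bound, some $\chi=\lfloor3^kk\delta^{-1}\log N\rfloor+1$ translates cover the grid. Color each point by the first translate containing it. No corner is monochromatic.

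Quantize as in Appendix B. Classify $\mathbf z=(z_1,\dots,z_{k+1})$ by its sum $t$ and by the color of $(z_1,\dots,z_k)$. There are at most $sN\chi$ classes.

We claim that each class $Y$ is the intersection of $k+1$ rules, the $i$th of which says that $\mathbf z$ agrees with some point of $Y$ outside coordinate $i$. Points of $Y$ satisfy these rules. Conversely, suppose $\mathbf z$ satisfies them, and put $\theta=t-\sum_iz_i$. Then $\mathbf z+\theta\mathbf e_i\in Y$ for all $i\le k+1$. If $\theta\neq0$, dropping the last coordinate of these points gives a monochromatic corner. Hence $\theta=0$ and $\mathbf z\in Y$.

The classes thus form a $\mathcal G_k$-partition. By (5), its risk is $\lesssim N^{-2}+N\chi/n\lesssim\Psi_k(n)\log n$. ∎

**Proof of Corollary 5.4.** If $N\le n^{1/4}$, the expression minimized in $\Psi_k(n)$ is at least $n^{-1/2}$. For every $N$, the inequality $a+b\ge a^{1/3}b^{2/3}$ shows that it is at least $(n\delta_k(N))^{-2/3}$. Hence
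$$
n^{2/3}\Psi_k(n)\ge\min\Big\{n^{1/6},\ \inf_{N>n^{1/4}}\delta_k(N)^{-2/3}\Big\}.
$$
The lower bounds now follow from Theorem 5.3 and the two cited bounds on $\delta_k$. The upper bound is Theorem 5.2. ∎

## Appendix D. Proof of Theorem 5.5

Choose a box $\mathcal K$ and a number $\beta>0$ such that $|f|\ge\beta$ and $|\phi_j'|\ge\beta$ on $\mathcal K$ for all $j\in S$. In case (b), require also that $\phi_j''\ge\beta$ there. This is possible because $\phi_j'$ has at most one zero on an interval where $\phi_j''>0$. In both cases, $f$ is convex on $\mathcal K$.

**Lemma D.1 (Error and volume for polytopes).** *Let $P\subset\mathcal K$ be a closed polytope with nonempty interior, defined by inequalities whose normals are each supported in a group. If the mean of $(f-t)^2$ over $P$ is at most $\eta^2$ for some $t$, then $\lambda(P)\lesssim\eta^\gamma$, with $\gamma$ as in Theorem 5.5. The constant does not depend on the number of inequalities.*

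*Proof.* By John's ellipsoid theorem, there are a point $\mathbf x_0$ and a centered ellipsoid $E$ with $\mathbf x_0+E\subset P\subset\mathbf x_0+dE$. The function $g(\mathbf v)=f(\mathbf x_0+\mathbf v)-t$ is convex on $E$, and the mean of $|g|$ over $E$ is at most $d^d\eta$.

We first turn this into a pointwise bound. For $\mathbf v\in E/2$, Jensen's inequality on $\mathbf v+E/2\subset E$ gives $g(\mathbf v)\le C\eta$. Averaging the inequality $g(0)\ge2g(\mathbf v/2)-g(\mathbf v)$ over $\mathbf v\in E$ gives $g(0)\ge-C\eta$. Thus $g(\pm\mathbf v)-g(0)\le C\eta$ on $E/2$. Taylor's theorem and rescaling now show that every $\mathbf v\in dE$ satisfies
$$
|\langle\nabla f(\mathbf x_0),\mathbf v\rangle|\lesssim\eta,\qquad\text{and, in case (b),}\qquad\sum_{j\in S}v_j^2\lesssim\eta.\tag{9}
$$

We next find $\kappa$ independent directions in which $E$ has width $O(\eta)$. Write $P-\mathbf x_0=\{\mathbf v:\langle\mathbf a_i,\mathbf v\rangle\le1\ \forall i\}$, with each $\mathbf a_i$ supported in a group. By linear programming duality and (9),
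$$
\nabla f(\mathbf x_0)=\sum_i\theta_i\mathbf a_i,\qquad\theta_i\ge0,\qquad\sum_i\theta_i=\max_{\mathbf v\in P-\mathbf x_0}\langle\nabla f(\mathbf x_0),\mathbf v\rangle\lesssim\eta .
$$
We take a basic optimal solution, so that at most $d$ of the $\theta_i$ are nonzero. Put $\mathbf b_i=\theta_i\mathbf a_i$. Since $E$ is symmetric and lies in $P-\mathbf x_0$, we have $|\langle\mathbf b_i,\mathbf v\rangle|\le\theta_i\lesssim\eta$ on $E$.

Select pairs $(i_1,j_1),\dots,(i_\kappa,j_\kappa)$ as follows. At step $l\le\kappa$, the supports of the $l-1$ vectors already selected do not cover $S$. Choose $j_l\in S$ outside these supports. The $j_l$th coordinate of $\sum_i\mathbf b_i$ has absolute value at least $\beta$. We may therefore choose $\mathbf b_{i_l}$ whose $j_l$th coordinate has absolute value at least $\beta/d$.

The indices $j_l$ are distinct, and the resulting $\kappa\times\kappa$ submatrix is triangular. Consider the linear map that replaces each $v_{j_l}$ by $\langle\mathbf b_{i_l},\mathbf v\rangle$ and keeps the other coordinates. Its determinant has absolute value at least $(\beta/d)^\kappa$.

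This map sends $E$ into a box with $\kappa$ sides of length $O(\eta)$ and all other sides of length $O(1)$. In case (b), by (9), the $s-\kappa$ remaining sides indexed by $S$ have length $O(\sqrt\eta)$. In both cases $\lambda(P)\le d^d\lambda(E)\lesssim\eta^\gamma$. ∎

**Proof of Theorem 5.5.** For the lower bound, apply Lemma 3.1(b) with $\mu$ uniform on $\mathcal K$. Suppose the resulting code has distortion at most $D\le1/4$. By Markov's inequality, the cells whose conditional mean squared error is at most $2D$ have total $\mu$-measure at least $1/4$. Lemma D.1 applies to the closure of $\mathcal C\cap\mathcal K$ whenever this set has positive measure, so each such cell has $\mu$-measure $\lesssim D^{\gamma/2}$. The code therefore has size $\gtrsim D^{-\gamma/2}$, and (2) gives the lower bound for partitions, and hence for trees.

For the upper bound, it suffices to construct trees. Divide $S$ into $\kappa$ blocks, each contained in a group.

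In case (a), cut the range of the partial sum of $f$ on each block into $N$ equal intervals. This gives a tree with at most $N^\kappa$ leaves and uniform error $O(1/N)$.

In case (b), first divide each coordinate in $S$ into $N$ equal intervals. On each of the $N^s$ resulting boxes, replace every $\phi_j$ by a tangent line, at a cost of $O(N^{-2})$. The sum of the tangents over a block has range $O(1/N)$ on that box. Cut this range into $N$ equal intervals, for each block. This gives a tree with at most $N^{s+\kappa}$ leaves and uniform error $O(N^{-2})$.

In both cases, linear rules achieve uniform error $O(\eta)$ with $O(\eta^{-\gamma})$ leaves, for every $\eta\in(0,1]$. Take $\eta=n^{-1/(2+\gamma)}$ and apply Lemma 3.1(a). ∎
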